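# Aperiodic-sampled neural network controllers: a short proof of the corrected stability conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of the stability theorem of Ma, Hu, Yang and Wu for event-triggered deep neural network (DNN) controllers, after restoring a missing factor 2 in two of its matrices. As in that theorem, the uncertainty obeys a hard integral quadratic constraint and the activations obey local sector bounds. We evaluate the matrix inequalities at explicit vectors and add over one sampling period. The slack matrices drop out, and the other auxiliary terms cancel in pairs. This yields the ellipsoidal inner approximation of the robust region of attraction and, when the triggering variable has a positive decay rate, all the asserted local convergence properties. At zero decay rate, convergence of that variable to zero has one exception. The self-triggered theorem, with a further sign correction, follows from the same argument. Finally, examples show that the statements fail as printed.

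## 1 Introduction

A DNN controller that receives the state over a network must work with outdated measurements. Ma, Hu, Yang and Wu (2025, Theorem 1) give linear matrix inequalities (LMIs) that certify such a loop under a dynamic event trigger and provide an ellipsoid inside its robust region of attraction (RoA). Besides a Lyapunov matrix and the usual multipliers, these LMIs contain five auxiliary matrices $R,T_1,T_2,N_1,N_2$. Most of the known proof is spent on them. We show that one substitution and one cancellation remove all five.

### 1.1 Related Literature

Quadratic constraints for activation functions were developed by Fazlyab, Morari and Pappas (2022). Yin, Seiler and Arcak (2022) combined local sector bounds with hard integral quadratic constraints (IQCs) to estimate the RoA of a loop updated at every step. The induction that keeps the state inside the sector region is theirs. Dynamic triggers, and the addition of the triggering variable to a Lyapunov function, are due to Girard (2015). We use both ideas.

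For sampled-data systems, Seuret (2012) introduced looped functionals. Wang et al. (2023) carried them over to discrete-time event-triggered linear systems, and Ma et al. (2025) adapted that proof to DNN controllers. These two papers are the closest to ours, and we know of no other proof of the theorem. Both construct a looped functional in three parts, compute the three forward differences, and invoke a free-matrix summation inequality of the kind in Chen, Xu, Jia and Zhang (2017). Schur complements then lead to the LMIs.

Our Lemma 1 is the discrete Wirtinger inequality of Seuret, Gouaisbaut and Fridman (2015), with constant 3. We include its standard proof by expanding a square. Our choice of test vectors is related to the observation of Gyurkovics (2015) that the free-matrix and plain forms of the corresponding integral inequality are equivalent.

### 1.2 Technical Contributions

Theorem 1 of Ma et al. (2025) cannot be proved exactly as printed in the arXiv text. Its matrices $R_9,R_{10}$ lack a factor 2 that the summation inequality in its own proof requires; compare the matrix $\Pi_{10}$ in Wang et al. (2023, Theorem 1). We restore this factor and keep the standing IQC and sector assumptions. The contributions are as follows.

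- We prove the corrected theorem by pairwise cancellation. The proof needs no looped functional, no equivalence lemma for such functionals, no free-matrix inequality and no Schur complement. It relies on no cited result.
- The RoA estimate is obtained for all admissible parameters. For a positive decay rate $\mu$, so is local convergence from every initial value of the triggering variable. For $\mu=0$, we identify the only case in which that variable can fail to vanish along a certified trajectory.
- We derive the corrected self-triggered theorem from the same lemma, and we give counterexamples to the printed statements.

### 1.3 Outline of This Paper

Section 2 fixes the model. Section 3 contains the whole proof of the event-triggered theorem, and Section 4 treats self-triggering. Section 5 gives the counterexamples, on which no proof depends. Section 6 concludes.

### 1.4 Applicatory Notations

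We write $\|v\|_Q^2=v^\top Qv$ and $\mathrm{Sym}(X)=X+X^\top$. The symbols $\mathrm{Col}$ and $\mathrm{Diag}$ denote vertical and block-diagonal stacking, and $\star$ is a block fixed by symmetry. Every signal is measured from its value at the equilibrium $(\eta^*,u^*,\omega^*,\nu^*,p^*,m^*)$, which thus becomes the origin.

## 2 Problem Formulation

The plant is

$$
\begin{aligned}
x(k+1)&=A_\Gamma x(k)+B_\Gamma u(k)+F_\Gamma\omega(k),\\
\nu(k)&=C_\Gamma x(k)+D_\Gamma u(k)+G_\Gamma\omega(k),\qquad \omega=\Theta(\nu),
\end{aligned}\tag{1}
$$

where $x(k)\in\mathbb R^n$, the causal operator $\Theta$ belongs to a set $\mathcal S$, and the interconnection is well posed. A linear virtual filter driven by $(\nu,\omega)$ has state $\xi$, with $\xi(0)=0$, and output $r$. In terms of $\eta=\mathrm{Col}(x,\xi)$, plant and filter together read

$$
\eta(k+1)=A\eta(k)+B\,\mathrm{Col}(u(k),\omega(k)),\qquad
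r(k)=C\eta(k)+D\,\mathrm{Col}(u(k),\omega(k)).\tag{2}
$$

Each $\Theta\in\mathcal S$ satisfies a $\varrho$-hard IQC in the sense of Lessard, Recht and Packard (2016), with $0<\varrho\le1$. That is, $\Sigma_I=\sum_{k=0}^I\varrho^{-2k}r(k)^\top M_\Theta r(k)\ge0$ for all $I\ge0$. Summation by parts gives the form we need:

$$
\sum_{k=0}^I r(k)^\top M_\Theta r(k)=\varrho^{2I}\Sigma_I+\sum_{k=0}^{I-1}(\varrho^{2k}-\varrho^{2k+2})\Sigma_k\ge0.\tag{3}
$$

The input is $u=\pi_{\rm DNN}(\hat x)$, where $\pi_{\rm DNN}$ is a feed-forward network and $\hat x$ is the most recently transmitted state. The robust RoA is the set of $x(0)$ from which $x(k)\to0$ for every $\Theta\in\mathcal S$.

## 3 Event-Triggered Neural Control Policy

### 3.1 Event-Triggered Scheme

Fix an integer sampling period $\vartheta\ge1$, scalars $\epsilon_1,\epsilon_2\in[0,1]$, and scalars $\mu\ge0$, $g>0$ with $1-\mu-g^{-1}\ge0$. For $\Xi_1,\Xi_2\succ0$, put

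$$
\beta(a,\hat x)=\epsilon_1\|a\|_{\Xi_1}^2+\epsilon_2\|\hat x\|_{\Xi_1}^2-\|a-\hat x\|_{\Xi_2}^2.\tag{4}
$$

We number the sampling periods consecutively. Let $\hat x_j$ be the state held for $j\vartheta\le k<(j+1)\vartheta$, with $\hat x_0=x(0)$. The triggering variable starts at $\alpha_0\ge0$ and obeys

$$
\alpha_{j+1}=(1-\mu)\alpha_j+\beta_j,\qquad \beta_j=\beta(x(j\vartheta),\hat x_j).\tag{5}
$$

For $j\ge1$, a transmission occurs if $\alpha_j+g\beta(x(j\vartheta),\hat x_{j-1})<0$, and then $\hat x_j=x(j\vartheta)$. Otherwise $\hat x_j=\hat x_{j-1}$.

By induction, $\alpha_j\ge0$ for all $j$. Indeed, $\beta_j\ge0$ at $j=0$ and at a transmission, while otherwise $\beta_j\ge-\alpha_j/g$. In each case $\alpha_{j+1}\ge(1-\mu-g^{-1})\alpha_j\ge0$.

### 3.2 Convex Relaxation of Deep Neural Network

Let $p$ and $m$ collect the preactivations and activations of all neurons at the input $\hat x$. The weights determine matrices such that

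$$
u=\Pi_{um}m,\qquad p=\Pi_{px}\hat x+\Pi_{pm}m.\tag{6}
$$

Let $W_{1,\jmath}$ be the rows of the first weight matrix, and let $\bar p_\jmath$ be the half-widths of the chosen first-layer intervals. Set

$$
\mathcal R=\{\hat x:\ |W_{1,\jmath}\hat x|\le\bar p_\jmath\ \text{for all }\jmath\}.
$$

As in Ma et al. (2025, Subsection 3.2), the sector $[\rho_i,\sigma_i]$ of neuron $i$ is chosen to be valid whenever $\hat x\in\mathcal R$. Thus, for any $\gamma_i\ge0$,

$$
q_\gamma(p,m):=2\sum_i\gamma_i(\sigma_ip_i-m_i)(m_i-\rho_ip_i)\ge0\qquad\text{if }\hat x\in\mathcal R.\tag{7}
$$

We call a trajectory *admissible* if all its transmitted states lie in $\mathcal R$.

### 3.3 Closed-Loop Stability Analysis

We describe the matrices of Ma et al. (2025) by their action on a vector

$$
\zeta=\mathrm{Col}(\eta,m,\omega,a,b,c,d,\hat x),\qquad a,b,c,d,\hat x\in\mathbb R^n,
$$

whose blocks are $L_1\zeta,\dots,L_8\zeta$ in their notation. Given $\zeta$, define $u,p$ by (6) and $\eta^+,r$ by the right sides of (2). Let $x,x^+$ be the first $n$ entries of $\eta,\eta^+$. Define $\mathcal G_1\zeta=x^+-x$, and define the symmetric matrix $\mathcal G_0$ by

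$$
\zeta^\top\mathcal G_0\zeta=\|\eta^+\|_P^2-\|\eta\|_P^2+r^\top M_\Theta r+q_\gamma(p,m)+\beta(a,\hat x).\tag{8}
$$

Further, let

$$
\begin{aligned}
R_1\zeta&=\mathrm{Col}(a,\,b,\,x^+-a,\,c+x^+-a), & R_2\zeta&=\mathrm{Col}(-a,\,-b,\,b-x^+,\,d-b-x),\\
R_3\zeta&=\mathrm{Col}(a,\,b,\,0,\,c), & R_4\zeta&=\mathrm{Col}(a,\,b,\,0,\,d),\\
R_5\zeta&=\mathrm{Col}(0,\,0,\,x-a,\,c-a), & R_6\zeta&=\mathrm{Col}(0,\,0,\,b-x,\,d-b),\\
R_7&=R_2-R_6, & R_8&=R_1-R_5,\\
R_9\zeta&=\mathrm{Col}(x-a,\,x+a-2c), & R_{10}\zeta&=\mathrm{Col}(b-x,\,b+x-2d).
\end{aligned}\tag{9}
$$

The last line contains the correction: the printed version has $c,d$ in place of $2c,2d$. Finally, let $\mathcal T_\imath=\mathrm{Diag}(T_\imath,3T_\imath)$ and

$$
\begin{aligned}
\mathcal G&=\mathcal G_0+\mathcal G_1^\top(T_2-T_1)\mathcal G_1+\mathrm{Sym}(R_1^\top RR_2-R_5^\top RR_6+N_1R_9+N_2R_{10}),\\
\amalg_1&=\mathcal G_1^\top T_2\mathcal G_1+\mathrm{Sym}(R_3^\top RR_7),\qquad
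\amalg_2=\mathcal G_1^\top T_1\mathcal G_1+\mathrm{Sym}(R_8^\top RR_4).
\end{aligned}\tag{10}
$$

The stability conditions are

$$
\begin{bmatrix}\mathcal G+\vartheta\amalg_\imath&\vartheta N_\imath\\ \star&-\vartheta\mathcal T_\imath\end{bmatrix}\prec0,\qquad\imath=1,2,\tag{11}
$$

$$
\begin{bmatrix}\bar p_\jmath^{\,2}&[\,W_{1,\jmath}\ \ 0\,]\\ \star&P\end{bmatrix}\succeq0\qquad\text{for all }\jmath.\tag{12}
$$

**Lemma 1.** *Let $T\succ0$ and $\ell\ge0$. Let $x_0,\dots,x_\ell$ have mean $\bar x$ and increments $y_s=x_{s+1}-x_s$. Then there is a vector $v$ with*

$$
\ell v=\mathrm{Col}(x_\ell-x_0,\ x_\ell+x_0-2\bar x),\qquad
\ell\|v\|^2_{\mathrm{Diag}(T,3T)}\le\sum_{s=0}^{\ell-1}\|y_s\|_T^2 .
$$

**Proof.** For $\ell=0$, take $v=0$. Otherwise the equation defines $v=\mathrm{Col}(v',v'')$. The weights $w_s=(2s+1-\ell)/(\ell+1)$, $0\le s<\ell$, satisfy $\sum w_s=0$ and $\sum w_s^2=\frac{\ell(\ell-1)}{3(\ell+1)}\le\ell/3$. Also $\sum y_s=\ell v'$, and summation by parts gives $\sum w_sy_s=\ell v''$. Hence

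$$
0\le\sum\|y_s-v'-3w_sv''\|_T^2\le\sum\|y_s\|_T^2-\ell\|v'\|_T^2-3\ell\|v''\|_T^2.\qquad\square
$$

Consider a trajectory on a period $k_0\le k<k_0+\vartheta$ with held state $\hat x$. Define $\zeta_k$ by taking $\eta,m,\omega$ at time $k$, $a=x(k_0)$ and $b=x(k_0+\vartheta)$. For $c$ and $d$, take the means of $x(k_0),\dots,x(k)$ and of $x(k),\dots,x(k_0+\vartheta)$, respectively.

**Lemma 2.** *Let $T_1,T_2\succ0$, and let both matrices in (11) be $\preceq-\varepsilon I$ with $\varepsilon>0$. Then, summing over the period,*

$$
\sum_k\zeta_k^\top\mathcal G_0\zeta_k\le-\varepsilon\sum_k\|\zeta_k\|^2.\tag{13}
$$

**Proof.** Take $k_0=0$, and write $x_s=x(s)$ and $y_s=x_{s+1}-x_s$. The indices $k,s,t$ range over $0,\dots,\vartheta-1$. Fix $k$. Lemma 1, applied to $x_0,\dots,x_k$ and to $x_k,\dots,x_\vartheta$, gives $v_1,v_2$ with

$$
\begin{aligned}
kv_1&=R_9\zeta_k, & k\|v_1\|_{\mathcal T_1}^2&\le\sum_{s<k}\|y_s\|_{T_1}^2,\\
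(\vartheta-k)v_2&=R_{10}\zeta_k, & (\vartheta-k)\|v_2\|_{\mathcal T_2}^2&\le\sum_{t\ge k}\|y_t\|_{T_2}^2 .
\end{aligned}
$$

Evaluate the two forms in (11) at $\mathrm{Col}(\zeta_k,-v_1)$ and $\mathrm{Col}(\zeta_k,-v_2)$, and add them with weights $k/\vartheta$ and $(\vartheta-k)/\vartheta$. By the equations on the left, $N_1$ and $N_2$ drop out. The inequalities on the right then give

$$
\begin{aligned}
\zeta_k^\top\mathcal G_0\zeta_k+2\zeta_k^\top\Omega_k\zeta_k
&+(\vartheta-k-1)\|y_k\|_{T_1}^2-\sum_{s<k}\|y_s\|_{T_1}^2\\
&+k\|y_k\|_{T_2}^2-\sum_{t>k}\|y_t\|_{T_2}^2\ \le\ -\varepsilon\|\zeta_k\|^2 .
\end{aligned}\tag{14}
$$

Here $\Omega_k$ collects the terms in $R$. Since $R_1^\top RR_2-R_5^\top RR_6=R_8^\top RR_2+R_5^\top RR_7$, it equals

$$
\Omega_k=R_8^\top R\,\big(R_2+(\vartheta-k)R_4\big)+(R_5+kR_3)^\top R\,R_7 .
$$

Put $f_s=\mathrm{Col}(a,b,y_s,x_{s+1})$ and $h_t=\mathrm{Col}(a,b,y_t,x_t)$. From (9) we read off

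$$
R_8\zeta_k=f_k,\qquad R_7\zeta_k=-h_k,\qquad (R_5+kR_3)\zeta_k=\sum_{s<k}f_s,\qquad \big(R_2+(\vartheta-k)R_4\big)\zeta_k=\sum_{t>k}h_t .
$$

With $K(s,t)=2f_s^\top Rh_t+\|y_s\|_{T_1}^2-\|y_t\|_{T_2}^2$, inequality (14) is therefore

$$
\zeta_k^\top\mathcal G_0\zeta_k+\sum_{t>k}K(k,t)-\sum_{s<k}K(s,k)\le-\varepsilon\|\zeta_k\|^2.\tag{15}
$$

Sum over $k$. Each pair $s<t$ contributes $K(s,t)$ at $k=s$ and $-K(s,t)$ at $k=t$, so only (13) remains. $\square$

**Theorem 1.** *In the setting of Section 2 and Subsections 3.1–3.2, suppose that $P,T_\imath,\Xi_\imath\succ0$, $\gamma_i\ge0$, $R$ and $N_\imath$ satisfy (11) and (12), with $R_9,R_{10}$ as in (9). Let $P_1$ be the upper left $n\times n$ block of $P$. Then the following hold for every $\Theta\in\mathcal S$.*

*(i) Along every admissible trajectory, with any $\alpha_0\ge0$, the signals $(\eta,u,\omega,\nu,p,m)$ converge to the equilibrium. Moreover $\alpha_j\to0$, except possibly when $\mu=0$ and there is a last transmission, which sends exactly the equilibrium state.*

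*(ii) The trajectory is admissible if $\|x(0)\|_{P_1}^2+\vartheta\alpha_0\le1$. In particular, for $\alpha_0=0$ the ellipsoid $\{x:\|x\|_{P_1}^2\le1\}$ lies in the robust RoA.*

*(iii) If $\mu>0$, then for each $\alpha_0\ge0$ the trajectory is admissible for all $x(0)$ in a neighbourhood of the equilibrium that does not depend on $\Theta$.*

**Proof.** Put

$$
U_j=\|\eta(j\vartheta)\|_P^2+\sum_{k<j\vartheta}r(k)^\top M_\Theta r(k),\qquad E_j=U_j+\vartheta\alpha_j .
$$

Then $U_0=\|x(0)\|_{P_1}^2$, and $E_j\ge U_j\ge\|\eta(j\vartheta)\|_P^2$ by (3). If $\hat x_j\in\mathcal R$, then (13), (8) and (7) give

$$
U_{j+1}+\vartheta\beta_j+\varepsilon\sum_k\|\zeta_k\|^2\le U_j,\tag{16}
$$

where $k$ runs over period $j$. By (5), this is the same as

$$
E_{j+1}+\vartheta\mu\alpha_j+\varepsilon\sum_k\|\zeta_k\|^2\le E_j.\tag{17}
$$

(i) Summing (17) shows that $\sum_{k\ge0}\|\zeta_k\|^2$ and $\sum_j\mu\alpha_j$ are finite. The six signals are linear in $\zeta_k$, so they tend to zero. So does $\alpha_j$ if $\mu>0$.

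If $\mu=0$, then $\alpha_j$ converges because $\sum|\beta_j|<\infty$. At a transmission, $0\le\alpha_j<g\|x(j\vartheta)-\hat x_{j-1}\|_{\Xi_2}^2$, so the limit is zero if there are infinitely many transmissions. Otherwise $\hat x_j$ is eventually constant and tends to zero, which is the excepted case.

(ii) By (12) and the Cauchy–Schwarz inequality, $|W_{1,\jmath}x|\le\bar p_\jmath\|\eta\|_P$. Hence $U_0,\dots,U_j\le1$ implies that $x(0),x(\vartheta),\dots,x(j\vartheta)$ lie in $\mathcal R$. One of these is $\hat x_j$, so (17) applies and gives $U_{j+1}\le E_{j+1}\le E_j$. Starting from $E_0\le1$, induction gives $E_j\le1$ and $\hat x_j\in\mathcal R$ for all $j$.

(iii) Since $P\succ0$, there is a constant $\kappa$ with $|\beta_j|\le\kappa\max_{l\le j}U_l$. Choose $J$ with $\vartheta(1-\mu)^J\alpha_0<1$, and put $L=(1+\vartheta\kappa)^J$. If $LU_0\le1$, the induction of (ii), with (16) in place of (17), gives $U_j\le(1+\vartheta\kappa)^jU_0\le1$ for $j\le J$. Then (5) yields

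$$
E_J\le\vartheta(1-\mu)^J\alpha_0+(1+\vartheta J\kappa)LU_0 .
$$

For small $U_0$ this is at most 1, and the induction of (ii) continues from $J$. $\square$

**Remark 1.** We compare the statement with Theorem 1 of Ma et al. (2025). Convergence there is local, and is argued with (7) in force along the whole trajectory. This is the situation of (i). Part (ii) contains their RoA claim, and (iii) supplies a neighbourhood of convergence for arbitrary $\alpha_0$. For $\mu>0$, every conclusion of their theorem is thus recovered from the corrected LMIs. For $\mu=0$ and $\alpha_0>0$, their convergence claim fails even from the equilibrium (Example 2). We need (11) only at the period in use, rather than on a range $[\vartheta_l,\vartheta_u]$.

**Remark 2.** We also compare the proofs. Their looped functional $H_1+H_2+H_3$ at time $k$ equals $\sum_{s<k\le t}K(s,t)$. Once the terms are grouped by pairs as in (15), there is no need to construct this functional, difference its parts, or check its boundary values. Testing the block matrices directly replaces the free-matrix inequality and the Schur complements. Since (13) bounds $\zeta_k$ at every instant, no separate estimate between samples is needed.

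## 4 Self-Triggered Neural Control Policy

### 4.1 Self-Triggered Scheme

Fix an integer $\bar s>1$, scalars $\check\epsilon_1,\check\epsilon_2\in[0,1]$ and matrices $\check\Xi_1,\check\Xi_2\succ0$. Put

$$
S(a,b)=\check\epsilon_1\|b\|_{\check\Xi_1}^2+\check\epsilon_2\|a\|_{\check\Xi_1}^2-\|b-a\|_{\check\Xi_2}^2 .
$$

Starting from $k_0=0$, the rule of Ma et al. (2025) takes the latest transmission instant $k_{q+1}$ such that

$$
1\le k_{q+1}-k_q\le\bar s,\qquad S(x(k_q),x(k_{q+1}))\ge0.\tag{18}
$$

The rule presupposes that such an instant exists. We use only (18).

### 4.2 Closed-Loop Stability Analysis

In this section, delete the last block of $\zeta$, set $\hat x=a$, and replace $\beta(a,\hat x)$ by $S(a,b)$ in (8). With these changes in (9) and (10), define

$$
\begin{aligned}
\tilde{\mathcal G}&=\mathcal G+\bar s\big(\mathcal G_1^\top(T_1+T_2)\mathcal G_1+\lambda_1R_7^\top R_7+\lambda_2R_4^\top R_4\big),\\
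\eth_1&=\bar s\,[\,N_1\ \ N_2\ \ R_3^\top R\ \ R_8^\top R\,],\qquad
\eth_2=\bar s\,\mathrm{Diag}(\mathcal T_1,\mathcal T_2,\lambda_1I,\lambda_2I).
\end{aligned}
$$

These are the matrices of Ma et al. (2025, Theorem 2) with three corrections. The factor 2 is restored, $R_1$ keeps the terms $-a$ that it has in their Theorem 1, and $S$ enters with a plus sign. The first-layer intervals remain centred at the equilibrium.

**Theorem 2.** *In the setting of Section 2 and Subsection 3.2, suppose that $P,T_\imath,\check\Xi_\imath\succ0$, $\lambda_\imath>0$, $\gamma_i\ge0$, $R$ and $N_\imath$ satisfy (12) and*

$$
\begin{bmatrix}\tilde{\mathcal G}&\eth_1\\ \star&-\eth_2\end{bmatrix}\prec0.\tag{19}
$$

*Then, for every $\Theta\in\mathcal S$, the signals $(\eta,u,\omega,\nu,p,m)$ converge to the equilibrium along each trajectory that has $\|x(0)\|_{P_1}^2\le1$ and satisfies (18) for all $q$.*

**Proof.** Let $\vartheta\in\{1,\dots,\bar s\}$ and $\theta=\vartheta/\bar s$. The form in (19) at $\mathrm{Col}(\zeta,\theta v,0,\theta R_7\zeta,0)$ exceeds the first form in (11) at $\mathrm{Col}(\zeta,v)$ by

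$$
\bar s\|\mathcal G_1\zeta\|_{T_1}^2+(\bar s-\vartheta)\|\mathcal G_1\zeta\|_{T_2}^2+\bar s(1-\theta^2)\lambda_1\|R_7\zeta\|^2+\bar s\lambda_2\|R_4\zeta\|^2+\vartheta(1-\theta)\|v\|_{\mathcal T_1}^2\ge0 .
$$

The vector $\mathrm{Col}(\zeta,0,\theta v,0,\theta R_4\zeta)$ treats the second form in the same way. So (11) holds for all these $\vartheta$, with a common $\varepsilon$.

The proof of Lemma 2 does not use the form of $\mathcal G_0$, so it applies between consecutive transmissions. Define $U_q$ as before, at time $k_q$. We obtain (16) with $\beta_j$ replaced by $S(x(k_q),x(k_{q+1}))\ge0$. The induction in Theorem 1(ii) and the summation in (i) now apply with $E_q=U_q$. $\square$

## 5 Illustrative Examples

**Example 1 (the factor 2).** Consider the scalar loop with one neuron

$$
x(k+1)=x(k)+\delta\big(x(k)/2-u(k)\big),\qquad u=\tanh\hat x,\tag{20}
$$

with sector $[0,1]$ and $\bar p_1=2$. Take the trivial uncertainty $\Theta=0$, with $\nu=0$, $\xi^+=0$, $r=\omega$ and $M_\Theta=-1$. Use the printed $R_9,R_{10}$. Choose $\epsilon_1=\epsilon_2=0$, $\gamma=1$ and

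$$
P=\mathrm{Diag}(\tfrac14,1),\quad R=\mathrm{Diag}(2,0,0,-1),\quad \Xi_\imath=\lambda,\quad T_\imath=\tau,\quad N_1=-\lambda R_9^\top,\quad N_2=-\lambda R_{10}^\top .
$$

Then (12) holds, and the claimed RoA estimate is $[-2,2]$.

First let $\delta=0$, so that $\mathcal G_1=0$. For $\vartheta,\imath\in\{1,2\}$, the form of $\mathcal G+\vartheta\amalg_\imath$ is $F_{\vartheta,\imath}-\lambda Z$. Here $F_{\vartheta,\imath}$ does not depend on $\lambda$ or $\tau$, and

$$
Z=(a-\hat x)^2+2\|R_9\zeta\|^2+2\|R_{10}\zeta\|^2 .
$$

On the subspace $Z=0$ we have $a=b=\hat x=x$ and $c=d=2x$. There the forms of $R_1^\top RR_2$, $R_5^\top RR_6$, $R_3^\top RR_7$ and $R_8^\top RR_4$ equal $-2x^2$, $-x^2$, $0$ and $0$. Hence $F_{\vartheta,\imath}$ restricts to the negative definite form

$$
-2x^2+2m(x-m)-\xi^2-\omega^2.\tag{21}
$$

Finsler's lemma states that a quadratic form which is negative definite on the kernel of a positive semidefinite form $Z$ becomes negative definite after a large multiple of $Z$ is subtracted. Choosing $\lambda$ large, and then $\tau$ large, we obtain (11) for $\vartheta=1,2$. These strict inequalities persist for small $\delta>0$. Being affine in $\vartheta$, they hold on all of $[1,2]$.

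Thus the printed hypotheses are satisfied. For $\vartheta=1$ and $\alpha_0=0$, the origin is even locally asymptotically stable, with linearization $1-\delta/2$. However, $\tanh x_e=x_e/2$ has a solution $x_e\in(1,2)$, and the trajectory from $x_e$ is constant. So $[-2,2]$ is not contained in the RoA.

**Example 2 (zero decay rate).** Keep the data of Example 1, but take the plant $x(k+1)=0$, the corrected matrices (9), $R=0$ and $P=\mathrm{Diag}(2+2\tau,1)$. For $\vartheta\in[1,2]$, the form of $\mathcal G+\vartheta\amalg_\imath$ is at most

$$
-2x^2+2m(\hat x-m)-\xi^2-\omega^2-\lambda Z .
$$

So (11) and (12) hold for large $\lambda$ and then large $\tau$. If $\mu=0$ and $x(0)=0$, then $\beta_j=0$ and $\alpha_j=\alpha_0$ for all $j$. The exception in Theorem 1(i) therefore occurs whenever $\alpha_0>0$.

**Example 3 (the sign in the self-triggered condition).** Return to (20), with $P,\gamma,T_\imath,N_\imath$ as in Example 1 and either version of $R_9,R_{10}$. Take $R=0$, $\bar s=2$ and $\check\epsilon_\imath=\check\Xi_\imath=1$, so that $S(a,b)=2ab$. With the printed term $-S$ and $\delta=0$, the form of $\mathcal G$ restricts to (21) on $\ker R_9\cap\ker R_{10}$. Hence the printed LMI holds if we choose $\lambda$ large, then $\tau$ large, and then $\lambda_1,\lambda_2,\delta>0$ small. The constant trajectory at $x_e$ satisfies (18), starts in the certified interval, and does not converge to the origin.

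## 6 Conclusion

With the factor 2 restored, the event-triggered LMIs of Ma et al. (2025) imply a dissipation inequality over each sampling period. The proof consists of one expanded square, one substitution and one pairwise cancellation. Under the standing IQC and sector assumptions, an induction then gives the RoA estimate and the local convergence statements of Theorem 1. The corrected self-triggered condition reduces to the same LMIs, and so certifies the same kind of ellipsoid whenever its triggering rule is well defined.
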